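# A short proof of the consistency of clone-censor-weight

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meah et al. (2026) proved that the clone-censor-weight (CCW) estimator converges to the counterfactual survival curve of a stochastic intervention. We give a shorter proof under the same assumptions. Conditionally on a single potential trajectory, the inverse probabilities in the weight average to one, and what remains is the probability that the intervention follows that trajectory. Summing over trajectories and applying the law of large numbers gives the result. The proof uses no g-formula, value function or comparison of transition laws. We also derive their bootstrap theorem without Donsker classes.

## 1 Introduction

Observational comparisons of treatment strategies are often designed to emulate a randomized trial (Hernán and Robins, 2016). When a patient is compatible with several strategies at baseline, the CCW method (Cain et al., 2010) enters one copy of the patient in each arm, censors a copy when it departs from its strategy, and reweights the others. Survival is then estimated by a weighted Kaplan–Meier curve. Since strategies with grace periods allow several treatment sequences, the estimand is naturally described by a stochastic intervention (Wanis et al., 2024).

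The main result of Meah et al. (2026, Theorem 5) is the consistency of this estimator for a general stochastic intervention. Their proof introduces two families of conditional expectations, one for the weighted data and one for the intervened process. A backward induction shows that the two agree on the support of the counterfactual history. The identification assumptions concern fixed treatment sequences, so each step must also transfer them to the randomized process.

Other arguments pass through the g-formula of Robins (1986); see Murphy et al. (2001) and Kennedy (2019, Lemma 1). For the natural CCW weights, Overgaard and Pedersen (2026, Theorem 2.6) proceed in three parts, which also cover competing events. They show that the weights form a martingale, compute the transitions of the reweighted law, and identify that law with the counterfactual one.

Our proof does not describe the transitions of either process. It starts from the idea of Horvitz and Thompson (1952): hold the outcomes fixed and average over the selection. This idea is familiar for deterministic regimes, often under ignorability for all potential outcomes jointly (Tsiatis et al., 2020). The closest use of it that we know is the appendix of Voinot et al. (2026), on treatment-duration strategies. Ryalen et al. (2026) develop a related likelihood-ratio approach for deterministic regimes in continuous time.

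We apply this idea to one treatment sequence at a time and carry the intervention kernel along as a known factor. The assumptions are then used exactly as stated, and the randomness of the intervention costs only a final sum. A one-line inequality passes from weighted averages to the Kaplan–Meier product, including when the survival curve reaches zero.

Section 2 gives the setting, Section 3 the consistency theorem and Section 4 the bootstrap theorem. Appendix A contains the proof of consistency and does not depend on Section 4.

## 2 Setting

### 2.1 General notations

We follow the framework of Meah et al. (2026). The data are $n$ independent copies $O_1,\dots,O_n$ of the record

$$X_0,A_0,\quad C_1,Y_1,X_1,A_1,\quad\dots,\quad C_\tau,Y_\tau,X_\tau .$$

Here $X_t$ denotes covariates, $A_t\in\mathcal A_t$ treatment, $C_t$ the indicator of loss to follow-up and $Y_t$ the event indicator. Treatments are discrete, so each $\mathcal A_t$ is finite or countable (see Remark 2). We write $\overline Z_t=(Z_0,\dots,Z_t)$ and $\underline Z_t=(Z_t,\dots,Z_\tau)$. The history is $H_t=(\overline X_t,\overline A_{t-1})$.

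We set $Y_0=C_0=0$. The event and censoring are both permanent, and variables exist but are unobserved after censoring. The event is recorded in the covariates by a dummy value $\aleph$, so that $Y_t=\mathbf 1\{X_t=\aleph\}$. All subsequent covariates, treatments and censoring indicators equal $\aleph$.

A ratio with zero denominator is zero. A product with a zero factor is zero, even if its other factors are undefined.

### 2.2 Potential outcomes and stochastic interventions

Each treatment sequence $\overline a$ has potential variables $X_t(\overline a)$, $Y_t(\overline a)$ and $C_t(\overline a)$. They depend only on $\overline a_{t-1}$ and obey the conventions above. Put $H_t(\overline a)=(\overline X_t(\overline a),\overline a_{t-1})$.

A *stochastic intervention* $q$ is a family of probability kernels $q_t(a\mid h)$ from histories to treatments. Following $q$ has its usual meaning (Wanis et al., 2024; Overgaard and Pedersen, 2026). Start from $X_0(q)=X_0$. While $Y_t(q)=0$, draw $A_t(q)$ from $q_t(\cdot\mid H_t(q))$, using fresh randomness independent of the potential variables, and set $X_{t+1}(q)=X_{t+1}(\overline A_t(q))$. The target is

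$$S^q(t)=\mathbb P(Y_t(q)=0).$$

### 2.3 Identification assumptions

The treatment and censoring mechanisms are

$$
\begin{aligned}
p^A_t(a\mid H_t)&=\mathbb P(A_t=a\mid H_t,\ Y_t=C_t=0),\\
p^C_{t+1}(A_t,H_t)&=\mathbb P(C_{t+1}=0\mid A_t,H_t,\ Y_t=C_t=0).
\end{aligned}
$$

The following are the five assumptions of Meah et al. They hold for all $t$, $a$ and $\overline a$. The last two hold almost surely on $\{Y_t=C_t=0\}$, for some $\varepsilon>0$.

**Assumption 1 (Consistency).** On $\{\overline A_{t-1}=\overline a_{t-1}\}$, we have $(X_t,Y_t,C_t)=(X_t(\overline a),Y_t(\overline a),C_t(\overline a))$.

**Assumption 2 (Sequential ignorability).**

$$\underline X_{t+1}(\overline a),\underline Y_{t+1}(\overline a),\underline C_{t+1}(\overline a)\ \perp\!\!\!\perp\ A_t\ \mid\ \overline X_t,\ \overline A_{t-1}=\overline a_{t-1},\ Y_t=C_t=0.$$

**Assumption 3 (Conditionally independent censoring).**

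$$\underline X_{t+1}(\overline a),\underline Y_{t+1}(\overline a)\ \perp\!\!\!\perp\ C_{t+1}(\overline a)\ \mid\ \overline X_t,\ \overline A_t=\overline a_t,\ Y_t=C_t=0.$$

**Assumption 4 (Treatment positivity).** If $q_t(a\mid H_t)>0$, then $p^A_t(a\mid H_t)>\varepsilon$.

**Assumption 5 (Censoring positivity).** If $q_t(A_t\mid H_t)>0$, then $p^C_{t+1}(A_t,H_t)>\varepsilon$.

## 3 Consistency of the clone-censor-weight method

### 3.1 Definition of the estimator

The weight of a patient in the risk set at time $t$ is

$$
w_t=\prod_{s=0}^{t-1}\mathbf 1\{Y_s=0\}\,\frac{q_s(A_s\mid H_s)}{p^A_s(A_s\mid H_s)}\,\frac{\mathbf 1\{C_{s+1}=0\}}{p^C_{s+1}(A_s,H_s)},\qquad w_0=1. \tag{1}
$$

This is $W^q_{t-1}R_t$ in the notation of Meah et al. The weighted numbers at risk and of events are $N_t=\sum_i w_{i,t}$ and $D_t=\sum_i w_{i,t}Y_{i,t}$. The CCW estimator is

$$
\hat S^q(t)=\prod_{s=1}^t\Big(1-\frac{D_s}{N_s}\Big)\quad\text{if }N_t\neq0,\qquad \hat S^q(t)=0\quad\text{otherwise}.
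$$

By (1), $N_t\ne0$ implies $N_s\neq0$ for all $s\le t$.

### 3.2 Consistency results

**Theorem 1** (Meah et al., 2026, Theorem 5). *Under Assumptions 1–5, $\hat S^q(t)\to S^q(t)$ almost surely as $n\to\infty$, for every $t\le\tau$.*

The proof, in Appendix A, needs Assumptions 4 and 5 only with $\varepsilon=0$, and only for patients with $w_t>0$.

In applications, a strategy is usually given by sets $\Omega_t$ of admissible pairs $(h,a)$. Let $p_t^\Omega(h)$ be the sum of $p^A_t(a\mid h)$ over the admissible $a$. The *natural intervention* is

$$q^{\rm nat}_{\Omega,t}(a\mid h)=\mathbf 1\{(h,a)\in\Omega_t\}\,\frac{p^A_t(a\mid h)}{p_t^\Omega(h)}.$$

It is defined when $p^\Omega_t(H_t)>0$ for the patients still at risk and adherent. For this kernel, the first fraction in (1) equals the usual CCW factor $\mathbf 1\{(H_s,A_s)\in\Omega_s\}/p^\Omega_s(H_s)$ almost surely. This gives Corollary 6 of Meah et al.

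**Corollary 2.** *Under Assumptions 1–5 for $q^{\rm nat}_\Omega$, the CCW estimator with the usual weights converges almost surely to $S^{q^{\rm nat}_\Omega}(t)$.*

*Remark 1.* The proof also gives a finite-sample bound, with no lower bound required on $S^q$:

$$
\mathbb E\max_{t\le\tau}\big|\hat S^q(t)-S^q(t)\big|\le\frac2{\sqrt n}\sum_{t=1}^\tau\varepsilon^{-t}. \tag{2}
$$

*Remark 2.* Discreteness is implicit in Meah et al., who use mass functions and sum over treatments. It cannot simply be dropped (compare Gill and Robins, 2001). Take $\tau=1$, no censoring, $X_0$ uniform on $[0,1]$ and an independent fair coin $U$. Let $A_0=X_0$ if $U=1$ and $A_0=2$ otherwise. Let $Y_1(a)=U\mathbf 1\{a=X_0\}$, with no other covariate at time 1, and let $q_0$ be the point mass at $X_0$. Each $Y_1(a)$ is almost surely zero and the five assumptions hold. Yet $S^q(1)=1/2$, while $\hat S^q(1)=0$.

## 4 Bootstrap-based inference

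Consider two natural interventions $j=0,1$ with survival curves $S^j$. Let $\Delta$ be their difference in survival at a fixed time, or in restricted mean survival time. In both cases, $\Delta$ is a linear combination of the values $S^j(s)$.

The weights $w^j_s(\eta)$ now depend on a finite-dimensional parameter. Its true value $\eta_0$ is the unique solution of $\mathbb E\,\psi^{\rm nuis}(O;\eta)=0$. For $\theta=(\eta,h^0,h^1)\in\Theta\subset\mathbb R^d$, let $\psi_\theta(O)\in\mathbb R^d$ stack $\psi^{\rm nuis}(O;\eta)$ with the functions

$$w^j_s(\eta)\,(Y_s-h^j_s),\qquad j=0,1,\quad s=1,\dots,\tau.$$

Replacing $S^j(s)$ by $\prod_{u=1}^s(1-h^j_u)$ in $\Delta$ defines a polynomial $g(\theta)$.

Write $\mathbb P_n$ for the empirical measure and $Qf=\int f\,dQ$. The bootstrap measure is $\mathbb P_n^*=n^{-1}\sum_i m_i\delta_{O_i}$, where $m\sim{\rm Mult}(n;1/n,\dots,1/n)$ is independent of the data. The conditions of Meah et al. are as follows, with (B) summarizing their three bootstrap conditions.

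- **(Z1)** $\mathbb P\psi_{\theta_0}=0$ at an interior point $\theta_0$ of $\Theta$, and $\mathbb P\psi_{\theta_n}\to0$ implies $\theta_n\to\theta_0$.
- **(Z2)** $\sup_{\theta\in\Theta}\|(\mathbb P_n-\mathbb P)\psi_\theta\|\to0$ almost surely.
- **(Z3)** $\mathbb P_n\psi_{\hat\theta_n}=o_{\mathbb P}(n^{-1/2})$.
- **(Z4)** On a neighbourhood of $\theta_0$, the map $\theta\mapsto\psi_\theta$ is almost surely $C^1$, with $\|\dot\psi_\theta\|\le F$ and $\mathbb PF^2<\infty$.
- **(Z5)** $\mathbb P\|\psi_{\theta_0}\|^2<\infty$.
- **(Z6)** $J=\mathbb P\dot\psi_{\theta_0}$ is invertible.
- **(B)** $\mathbb P^*_n\psi_{\hat\theta^*_n}=o_{\mathbb P}(n^{-1/2})$.

As there, estimators and suprema are treated as measurable. The symbol $o_{\mathbb P}$ refers to the joint law of the data and $m$. By Markov's inequality and bounded convergence, this is equivalent to its conditional version in probability.

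**Theorem 3** (Meah et al., 2026, Theorem 7). *Suppose that Assumptions 1–5 hold for both interventions, together with (Z1)–(Z6) and (B). Put $\hat\Delta_n=g(\hat\theta_n)$ and $\hat\Delta_n^*=g(\hat\theta_n^*)$. Let $\xi=-\dot g(\theta_0)J^{-1}\psi_{\theta_0}$ and $Z\sim\mathcal N(0,\mathbb P\xi^2)$. Then:*

1. *$\sqrt n(\hat\Delta_n-\Delta)$ converges in law to $Z$;*
2. *for every bounded continuous $\varphi$,*

$$\mathbb E\big[\varphi\big(\sqrt n(\hat\Delta_n^*-\hat\Delta_n)\big)\mid O_1,\dots,O_n\big]\xrightarrow{\ \mathbb P\ }\mathbb E\varphi(Z).$$

The original proof verifies a Donsker property and invokes Theorem 10.16 of Kosorok (2008) and the bootstrap delta method. Appendix B instead reduces the statement to the bootstrap of a sample mean.

## 5 Discussion

The theorems are due to Meah et al., and the tools used here are classical. The simplification comes from the choice of conditioning. Given the observed past, the future is still random, so one must track its law in two different processes. Given one whole potential trajectory, the outcome and the intervention probabilities along it are fixed. Only the observed treatment and censoring indicators remain to be averaged, and the weight divides each of them by its own conditional mean.

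## A Appendix to Section 3

*Proof of Theorem 1.* Let $x_t=N_t/n$ and $y_t=(N_t-D_t)/n$ be the sample means of $w_t$ and $w_t\mathbf 1\{Y_t=0\}$. By Lemma 4 below and the strong law of large numbers, $x_t\to S^q(t-1)$ and $y_t\to S^q(t)$ almost surely.

The ratio $r_t=y_t/x_t$ lies in $[0,1]$. It satisfies $y_t=r_tx_t$ and $\hat S^q(t)=r_t\hat S^q(t-1)$, also when $x_t=0$. Hence

$$
|\hat S^q(t)-y_t|\le|\hat S^q(t-1)-x_t|. \tag{3}
$$

Convergence at time $t-1$ therefore implies convergence at time $t$, and $\hat S^q(0)=S^q(0)=1$. ∎

**Lemma 4.** *For $1\le t\le\tau$ and every measurable $f\ge0$,*

$$\mathbb E[w_tf(H_t)]=\mathbb E\big[\mathbf 1\{Y_{t-1}(q)=0\}f(H_t(q))\big].$$

*Proof.* Fix $\overline a=(a_0,\dots,a_{t-1})$ and put

$$L=H_t(\overline a),\qquad \kappa_s=\mathbf 1\{Y_s(\overline a)=0\}\,q_s(a_s\mid H_s(\overline a)),\qquad M_s=w_s\mathbf 1\{\overline A_{s-1}=\overline a_{s-1}\}.$$

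For $s<t$, the factor $\kappa_s$ is a function of $L$, and (1) with Assumption 1 gives

$$
M_{s+1}=\kappa_sM_s\cdot\frac{\mathbf 1\{A_s=a_s\}}{p^A_s(a_s\mid H_s)}\cdot\frac{\mathbf 1\{C_{s+1}=0\}}{p^C_{s+1}(a_s,H_s)}. \tag{4}
$$

The product $\kappa_sM_s$ vanishes outside $B_s=\{\overline A_{s-1}=\overline a_{s-1},\,Y_s=C_s=0\}$. On $B_s$, knowing $L$ amounts to knowing $\overline X_s$ and $X_{s+1}(\overline a),\dots,X_t(\overline a)$. So on $B_s$, everything on the right of (4) except the two indicators is a function of $L$, and Assumptions 1–3 give

$$
\begin{aligned}
\mathbb P(A_s=a_s\mid L,B_s)&=p^A_s(a_s\mid H_s),\\
\mathbb P(C_{s+1}=0\mid L,B_s,A_s=a_s)&=p^C_{s+1}(a_s,H_s).
\end{aligned}
$$

By Assumptions 4 and 5, each denominator in (4) is positive wherever the product to its left is. Averaging over $C_{s+1}$ and then over $A_s$ thus replaces both fractions by 1, which gives $\mathbb E[M_{s+1}\mid L]=\kappa_s\,\mathbb E[M_s\mid L]$. Since $M_0=1$,

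$$
\mathbb E[M_t\mid L]=\kappa_0\cdots\kappa_{t-1}=\mathbb P\big(\overline A_{t-1}(q)=\overline a,\ Y_{t-1}(q)=0\mid L\big). \tag{5}
$$

The last equality is the multiplication rule for the draws defining $q$: given $L$ and previous draws $\overline a_{s-1}$, the patient is event-free at time $s$ and draws $a_s$ with probability $\kappa_s$.

Finally, $L=H_t$ on $\{\overline A_{t-1}=\overline a\}$, and $L=H_t(q)$ on $\{\overline A_{t-1}(q)=\overline a\}$. Multiply (5) by $f(L)$, take expectations and sum over $\overline a$. All terms are nonnegative, so this proves the lemma. ∎

This completes the proof of Theorem 1. Inequality (3) is a weighted, approximate counterpart of the known identity between the Kaplan–Meier estimator and an inverse-probability average (Satten and Datta, 2001).

*Proof of Remark 1.* By (3), the error $|\hat S^q-S^q|$ grows between times $t-1$ and $t$ by at most $|x_t-\mathbb Ex_t|+|y_t-\mathbb Ey_t|$. Since $w_t\le\varepsilon^{-2t}$ and $\mathbb Ew_t\le1$, both $x_t$ and $y_t$ have variance at most $\varepsilon^{-2t}/n$. Summing over $t$ gives (2). ∎

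## B Appendix to Section 4

We first reprove the bootstrap law of large numbers of Giné and Zinn (1990). The decomposition into level sets is the one behind the classical multiplier inequalities (van der Vaart and Wellner, 1996, Section 2.9).

**Lemma 5.** *Let $\|Q\|=\sup_{f\in\mathcal F}\|Qf\|$ for a class $\mathcal F$ of integrable functions. If $\|\mathbb P_n-\mathbb P\|\to0$ almost surely, then $\|\mathbb P_n^*-\mathbb P\|\to0$ in probability.*

*Proof.* Put $V_i=\delta_{O_i}-\mathbb P$ and $T_j=\|V_1+\dots+V_j\|$, with $T_0=0$. Almost surely $T_n/n\to0$, and hence $\|V_n\|/n\to0$. The second Borel–Cantelli lemma gives $\mathbb E\|V_1\|<\infty$. In particular all $T_j$ are finite, and $\max_{j\le n}T_j/n\to0$ almost surely.

Since $\sum_im_i=n$, for every integer $K\ge1$,

$$
\|\mathbb P_n^*-\mathbb P\|\le\sum_{k=1}^K\frac1n\Big\|\sum_{i:\,m_i\ge k}V_i\Big\|+\frac1n\sum_{i=1}^n(m_i-K)_+\|V_i\|.
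$$

Given $m$, each of the first $K$ terms has the law of $T_j/n$ for some $j\le n$. Each therefore tends to zero in probability. The last term has mean at most $2\,\mathbb E\|V_1\|/K$, because $(m_1-K)_+\le m_1^2/K$ and $\mathbb Em_1^2\le2$. Let $n\to\infty$ and then $K\to\infty$. ∎

*Proof of Theorem 3.* The nuisance component of $\theta_0$ is $\eta_0$. By Lemma 4, the remaining equations in $\mathbb P\psi_{\theta_0}=0$ read $S^j(s-1)-S^j(s)=h^j_sS^j(s-1)$. Hence $g(\theta_0)=\Delta$.

Let $(Q_n,\tilde\theta_n)$ denote either $(\mathbb P_n,\hat\theta_n)$ or $(\mathbb P_n^*,\hat\theta_n^*)$. We apply the classical Taylor argument (van der Vaart, 1998, Section 5.6) to both. Conditions (Z2), (Z3), (B) and Lemma 5 give $\mathbb P\psi_{\tilde\theta_n}\to0$ in probability. By (Z1), $\tilde\theta_n\to\theta_0$ in probability.

For small $\delta>0$, let $\omega_\delta=\sup_{\|\theta-\theta_0\|\le\delta}\|\dot\psi_\theta-\dot\psi_{\theta_0}\|$. By (Z4) and dominated convergence, $\mathbb P\omega_\delta\to0$ as $\delta\to0$. On the event $\|\tilde\theta_n-\theta_0\|\le\delta$,

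$$
Q_n\psi_{\tilde\theta_n}-Q_n\psi_{\theta_0}=J_n(\tilde\theta_n-\theta_0),\qquad J_n=\int_0^1Q_n\dot\psi_{\theta_0+u(\tilde\theta_n-\theta_0)}\,du.
$$

On the same event, the law of large numbers and Lemma 5, applied to single functions, give

$$\|J_n-J\|\le\|Q_n\dot\psi_{\theta_0}-J\|+Q_n\omega_\delta=\mathbb P\omega_\delta+o_{\mathbb P}(1).$$

Thus $J_n\to J$ in probability. The variables $\psi_{\theta_0}(O_i)$ are independent and centred, so $\mathbb E\|Q_n\psi_{\theta_0}\|^2\le2\,\mathbb P\|\psi_{\theta_0}\|^2/n$. Solving for $\tilde\theta_n-\theta_0$ and expanding the polynomial $g$ yields

$$
g(\tilde\theta_n)-\Delta=Q_n\xi+o_{\mathbb P}(n^{-1/2}). \tag{6}
$$

Part 1 follows from (6) and the central limit theorem.

For part 2, subtract the two versions of (6):

$$\sqrt n(\hat\Delta_n^*-\hat\Delta_n)=Z_n^*+o_{\mathbb P}(1),\qquad Z_n^*=\sqrt n(\mathbb P_n^*-\mathbb P_n)\xi.$$

We use the bootstrap central limit theorem for the mean (Bickel and Freedman, 1981, Theorem 2.1). It states that if $\xi(O)$ has finite variance $\sigma^2$, then the conditional law of $Z_n^*$ given the data converges weakly to $\mathcal N(0,\sigma^2)$, almost surely. The case $\sigma=0$ is trivial.

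The sequence $Z_n^*$ is tight, and $\varphi$ is bounded and uniformly continuous on compact sets. Therefore $\varphi(\sqrt n(\hat\Delta_n^*-\hat\Delta_n))-\varphi(Z_n^*)$ tends to zero in $L^1$. So does its conditional expectation given the data, which proves part 2. ∎
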